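# Robust PCA in High Dimension: Consistency at Every Sublinear Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

We study principal component analysis from $n$ observations in $\mathbb R^m$, where $n$ is comparable to $m$ and a constant fraction of the observations is chosen by an adversary. Known tractable guarantees in this regime give up a constant share of the signal, however strong the signal is. We remove this loss. In the model of Feng, Xu and Yan, a deterministic polynomial-time algorithm attains expressed variance tending to one, for every outlier fraction below $1/2$ and every rank $d=o(n)$, whenever the average signal eigenvalue diverges.

This follows from a general theorem. One can reweight the data so that, for all $j$ at once, their covariance matches the true covariance within a constant factor, down to the scale of the $(j+1)$-th eigenvalue and outside $O(1+j^2/n)$ directions. For sub-Gaussian data with a small constant fraction of outliers, there are no exceptional directions up to $j\asymp\sqrt n$. This gives constant-factor low-rank approximation in every unitarily invariant norm.

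## 1. Introduction

How much of a low-dimensional signal can be recovered efficiently from noisy, high-dimensional data when a constant fraction $\lambda$ of the points is arbitrary? The usual measure of success is the *expressed variance* (E.V.). It is the signal variance captured by the $d$ output directions, divided by the most that any $d$ directions can capture.

The difficult regime is $n\approx m$. The noise in an observation can then be much longer than its signal. Robustly estimating the whole covariance matrix is also believed to be intractable without about $m^2$ samples.

Xu, Caramanis and Mannor (2010) gave a tractable algorithm for this regime, and Feng, Xu and Yan (2012) gave a deterministic one, DHR-PCA. For bounded $d$ and diverging signal strength, their guarantee is $\mathrm{E.V.}\ge 1-O(\sqrt{\lambda\log(1/\lambda)})$. Later work reached $1-O(\lambda\log(1/\lambda))$ for small $\lambda$ and every rank. These errors are proportional to the variance one wants to *keep*. They do not vanish even when the authentic points lie exactly in a subspace.

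We obtain errors governed by the variance one wants to *discard*, and we allow the rank to grow with the dimension. There are three consequences.

* In the model of Feng et al., $\mathrm{E.V.}\to1$ for every $\lambda<1/2$ and every $d=o(n)$. The required signal strength is necessary even without outliers (Theorem 3).
* For sub-Gaussian data with arbitrary covariance eigenvalues $\sigma_1\ge\sigma_2\ge\cdots$, the best known error bound is multiplied by $d\sigma_{d+1}/(\sigma_1+\dots+\sigma_d)$. An additional term $O(\lambda d/n)$ appears only when $d\gtrsim\sqrt{n/\lambda}$ (Theorem 2).
* Below that rank, the residual covariance is within a constant factor of optimal in every unitarily invariant norm, with no eigengap or condition number assumption (Corollary 1).

## 2. Related Work

Following the efficient robust estimators of Diakonikolas et al. (2016) and Lai et al. (2016), robust PCA was revisited by Kong et al. (2020) and Jambulapati et al. (2020). The latter proved $\mathrm{E.V.}\ge1-O(\lambda\log(1/\lambda))$ for sub-Gaussian data and $d=1$, with $n$ linear in $m$. Diakonikolas et al. (2023) achieved nearly linear time. The closest result to ours is that of Jambulapati et al. (2024), who obtain the same bound for every $d$. Pittas and Pensia (2024) also allow perturbations of all points that are bounded in each direction, much as we do.

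Covariance estimation in relative spectral norm does give relative-error PCA. However, known efficient algorithms use at least about $\lambda^2m^2$ samples (Kothari et al., 2018; Diakonikolas et al., 2025b), and there is evidence that this is necessary (Diakonikolas et al., 2017; Mao & Wein, 2021). Adil et al. (2026) give evidence of a similar cost in ill-conditioned regression. For PCA, we show that only the rank needs to be squared.

In robust subspace recovery, the method of Cherapanamjeri et al. (2017) tolerates an outlier fraction of order $1/d$. Chen et al. (2025) tolerate a constant fraction under weak distributional assumptions. Their running time is exponential in $d$, and their error depends on the trace of the noise covariance. Bakshi and Kothari (2021) and Ivkov and Kothari (2022) handle even a majority of outliers by returning a list, using a large polynomial in $m$ samples.

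Several of our tools are borrowed. Repeatedly improving an upper bound on the covariance, and controlling Frobenius error through variances of quadratic forms, appear in Diakonikolas et al. (2016) and Cheng et al. (2019). Moment certificates come from Kothari et al. (2018), and anti-concentration certificates from Karmalkar et al. (2019) and Raghavendra and Yau (2020). Lemma 1 adapts a barrier argument of Batson et al. (2012) and Charikar et al. (2017). What we add is a way to impose these certificates on an *unknown* low-rank part of the data, and a convergence argument that works when they are too weak to control every direction.

## 3. The Algorithm

We describe the model, then the algorithm, and then its guarantees.

### 3.1. Problem Setup

Fix $A\in\mathbb R^{m\times p}$ with $p\le m$, and let $g_1,\dots,g_n\in\mathbb R^p$ be i.i.d. We observe $y_1,\dots,y_n$. An unknown set $\mathcal Z$ of at least $(1-\lambda)n$ indices is *authentic*, meaning that
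$$
y_i=\rho_iAg_i+\zeta_i,\quad L^{-1}\le\rho_i^2\le L\quad(i\in\mathcal Z),\qquad \frac1n\sum_{i\in\mathcal Z}\zeta_i\zeta_i^T\preceq\nu I .
$$
The other points, indexed by $\mathcal O$, are arbitrary. The adversary may choose $\mathcal Z$, the scales $\rho_i$, the noise $\zeta_i$ and the outliers after seeing all the $g_i$. We consider two settings.

* **Setting G.** The $g_i$ are standard Gaussian, and $\lambda\le\frac12-\gamma$ for some $\gamma>0$.
* **Setting S.** The $g_i$ have mean zero and covariance $I$, and $(\mathbb E|\langle g,u\rangle|^q)^{1/q}\le L\sqrt q\,\|u\|$ for all $u$ and $q\ge1$. Here $\lambda\le\lambda_0$. The small constants $\lambda_0\le\gamma$ depend only on $L$ and are fixed in the proof.

The algorithm knows $\lambda,\gamma,L$ and $\nu>0$. Throughout, $c$ and $C$ denote positive constants depending only on $\gamma$ and $L$.

Write $\sigma_l(M)$ for the $l$-th largest eigenvalue of $M$, taken to be zero for $l>m$. Put
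$$
S=AA^T,\quad \sigma_l=\sigma_l(S),\quad T=S+\nu I,\quad T_j=T+\sigma_{j+1}I,\quad \tau_j=\sigma_{j+1}+\nu .
$$
For orthonormal $w_1,\dots,w_d$ and $S\neq0$,
$$
\mathrm{E.V.}=\frac{\sum_{l\le d}w_l^TSw_l}{\sigma_1+\dots+\sigma_d}.
$$

### 3.2. The Envelope Algorithm

For weights $\alpha\in[0,1]^n$, define
$$
\Gamma(\alpha)=\nu I+\frac1n\sum_i\alpha_iy_iy_i^T,\qquad 
\mathcal A=\Big\{\alpha\in[0,1]^n:\sum_i\alpha_i\ge(1-\lambda-\gamma)n\Big\}.
$$
Call a matrix $H\succeq T$ an *envelope*. For a suitable constant $K$, the matrix $K\Gamma(\alpha)$ is an envelope for every $\alpha\in\mathcal A$ (Lemma 3). The algorithm uses each envelope to search for a tighter one.

Write $H[v]=v^THv$ and $\|B\|_H^2=\operatorname{tr}(BHBH)$. For polynomials, $f\le_{\rm sos}f'$ means that $f'-f$ is a sum of squares. Let $b$ be a large constant. Each program below minimizes $\mu\ge0$, to within $\nu$, over $\alpha\in\mathcal A$ and the listed variables. Constraints hold for all $i$ and all symmetric $B$.

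**Program $\mathsf P_j(H)$.** The variables are matrices $X_i,E_i\succeq0$ and a positive semidefinite quadratic form $\mathcal M$ on symmetric matrices:
$$
\begin{gathered}
\alpha_iy_iy_i^T\preceq X_i+E_i,\qquad \tfrac1n\textstyle\sum_iE_i\preceq\mu I,\\
\tfrac1n\textstyle\sum_i\langle X_i,B\rangle^2\le\mathcal M(B)+b\frac{j^2}{n}\|B\|_H^2,\qquad \mathcal M(vv^T)\le_{\rm sos}bH[v]^2 .
\end{gathered}
$$

**Program $\mathsf Q_j(H)$.** The variables are matrices $E_i\succeq0$ and symmetric matrices $F_i$:
$$
\begin{gathered}
\Gamma(\alpha)\preceq b\,y_iy_i^T+E_i+F_i,\qquad \tfrac1n\textstyle\sum_iE_i\preceq\frac12\Gamma(\alpha)+\mu I,\\
\textstyle\sum_iF_i=0,\qquad \tfrac1n\sum_i\langle F_i,B\rangle^2\le b\big(1+\frac{j^2}{n}\big)\|B\|_H^2 .
\end{gathered}
$$

**Program $\mathsf R(H)$.** Let $r=2^h$ be the least power of two with $r\ge32/\gamma^2$. The variables are forms $f_l(v)$ of degree $2^{l+1}$ for $0\le l\le h$, and sum-of-squares forms $E_i(v)$ of degree $2r$. With $t$ an additional indeterminate,
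$$
\begin{gathered}
\Gamma(\alpha)[v]\le_{\rm sos}Kf_0+\mu\|v\|^2,\qquad 0\le_{\rm sos}f_{l+1}-2tf_l+t^2\quad(l<h),\\
f_h\le_{\rm sos}b\langle y_i,v\rangle^2H[v]^{r-1}+E_i,\qquad 
\tfrac1n\textstyle\sum_iE_i\le_{\rm sos}\frac12f_h+\mu\|v\|^2H[v]^{r-1}.
\end{gathered}
$$

> **Algorithm 1.**
>
> Set $H_0=K\Gamma(1,\dots,1)$ and $s_0=\lceil\log_2(\|H_0\|/\nu)\rceil$. Use the programs $\mathsf P_0,\dots,\mathsf P_m$ in Setting S, and $\mathsf Q_0,\dots,\mathsf Q_m,\mathsf R$ in Setting G.
>
> 1. For each program, start at $H=H_0$ and repeat $s_0$ times: solve the program at $H$, replace $H$ by $K\Gamma(\alpha)$, and record $H$.
> 2. Find $\alpha\in[0,1]^n$ with $\sum_i\alpha_i\ge(1-\lambda)n$ and $\Gamma(\alpha)\preceq KH$ for every recorded $H$.
> 3. Return $\hat\Gamma=\Gamma(\alpha)$ and its eigenvectors $w_1,w_2,\dots$, in decreasing order of eigenvalue.

The intuition is as follows. The terms $E_i$ absorb the noise and all but $j$ principal directions, and only their mean is bounded. Fourth moments are therefore tested on a $j$-dimensional part of the data, which the algorithm never has to identify. When $n\ll j^2$, this test is loose by a factor $j^2/n$. The looseness is measured in squared Frobenius norm, so the adversary can exploit it in only about $j^2/n$ directions.

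For constants $C_0,c_0$ and $0\le j\le p$, define
$$
k_j=\begin{cases}\lfloor C_0\lambda j^2/n\rfloor&\text{in Setting S},\\ 0&\text{in Setting G, if }j\le n^{c_0},\\ \lfloor C_0\lambda(1+j^2/n)\rfloor&\text{in Setting G, if }j>n^{c_0}.\end{cases}
$$
For $j>p$, set $k_j=k_p$. This sequence is nondecreasing.

**Theorem 1.** (Approximation at All Scales) *In either setting, let $p\le cn$. With probability at least $1-Ce^{-n^c}$, the following holds whatever the adversary does. For every $j\ge0$ there is $D_j\succeq0$ of rank at most $k_j$ such that*
$$
C^{-1}T\ \preceq\ \hat\Gamma\ \preceq\ C\,(T+\sigma_{j+1}I)+D_j .
$$
*In particular,*
$$
\sigma_{j+1+k_j}(\hat\Gamma)\le C(\sigma_{j+1}+\nu).\tag{1}
$$

For small $\lambda$, a final reweighting sharpens the resulting PCA bound. It uses the update of DHR-PCA with whitened scores, restricted to the largest scores as in later filtering algorithms. Assume that $\lambda n$ is a positive integer, and let $\delta=C(\lambda\log(1/\lambda)+\sqrt{m/n})$.

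> **Algorithm 2.**
>
> Start from the weights of Algorithm 1 and repeat:
>
> 1. Compute the top $d$ eigenpairs $(w_l,\theta_l)$ of $\Gamma(\alpha)$ and the scores $v_i=\sum_{l\le d}\langle w_l,y_i\rangle^2/\theta_l$.
> 2. Let $U$ index the $\lambda n$ largest values of $\alpha_iv_i$. If $\frac1n\sum_{i\in U}\alpha_iv_i\le8\delta d$, return $w_1,\dots,w_d$.
> 3. For $i\in U$, multiply $\alpha_i$ by $1-\eta v_i$, where $1/\eta=\max\{v_i:i\in U,\ \alpha_i>0\}$.

**Theorem 2.** (Finite Sample Performance) *On the event of Theorem 1, the output of Algorithm 1 satisfies, for every $1\le d\le p$,*
$$
1-\mathrm{E.V.}\le C\,\frac{d(\sigma_{d+1}+\nu)}{\sigma_1+\dots+\sigma_d}+C\,\frac{k_d}{d}.\tag{2}
$$
*Suppose further that Setting S holds with $\rho_i=1$, $\zeta_i=0$ and $m\le cn$. Outside an additional event of probability $4e^{-m}$, the output of Algorithm 2 satisfies*
$$
1-\mathrm{E.V.}\le C\Big(\lambda\log\frac1\lambda+\sqrt{\frac mn}\Big)\frac{d(\sigma_{d+1}+\nu)}{\sigma_1+\dots+\sigma_d}+C\,\frac{k_d}{d}.\tag{3}
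$$

In (3), $\nu$ is only a numerical tolerance and may be exponentially small. Apart from this tolerance and constants, (3) is never worse than the sub-Gaussian bound of Jambulapati et al. (2024) at their sample size.

**Theorem 3.** (Asymptotic Performance) *Consider a sequence of problems with $n\to\infty$. The authentic points are $Ax_i+\zeta_i$, where $A\in\mathbb R^{m\times d}$, $d\le m$, the $x_i$ are i.i.d. and spherically symmetric, and the $\zeta_i$ are i.i.d. $\mathcal N(0,I_m)$. Assume that $\limsup\lambda<1/2$, that $d=o(n)$, and that $\|x_i\|^2/d$ and its reciprocal are bounded in probability. With suitable parameters and probability tending to one, Algorithm 1 achieves*
$$
1-\mathrm{E.V.}\le C\left(\frac{d\max(1,m/n)}{\operatorname{tr}(AA^T)}+\frac dn+n^{-c}\right).
$$
*Thus $\mathrm{E.V.}\to1$ in probability if $m=O(n)$ and $\operatorname{tr}(AA^T)/d\to\infty$.*

The condition on $\|x_i\|$ is automatic for a fixed absolutely continuous distribution, so the setting of Feng et al. is included.

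**Corollary 1.** *On the event of Theorem 1, let $d\le p$ satisfy $k_d=0$. Let $Q$ project onto the orthogonal complement of $w_1,\dots,w_d$. For every unitarily invariant norm $N$,*
$$
N(QTQ)\le C\min_{Q'}N(Q'TQ'),
$$
*where $Q'$ ranges over orthogonal projections of rank $m-d$. If $\operatorname{rank}S=d$, the squared sine of the largest principal angle between the output and the range of $S$ is at most $C\nu/\sigma_d$.*

**Optimality.** At $\lambda=1/2$ the signal subspace is not identifiable. Without outliers, with Gaussian signal and $d\le m/2$ equal eigenvalues $\sigma$, the minimax value of $1-\mathrm{E.V.}$ is at least $c\min(1,m/(n\sigma))$ (Cai et al., 2013). So the first term in Theorem 3 has the right order when $n=O(m)$.

Mao and Wein (2021) show that low-degree polynomials cannot distinguish $\mathcal N(0,I_m)$ from certain contaminated Gaussian samples on a hidden hyperplane when $n\ll\lambda^2m^2/\operatorname{polylog}m$. Theorem 1 with $k_{m-1}=0$ would distinguish them through $\sigma_m(\hat\Gamma)$. This is evidence, though not a proof, that for fixed $\lambda$ the range $j\lesssim\sqrt n$ with $k_j=0$ in Setting S is optimal up to logarithms.

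**Running time.** By Schur complements and Gram representations, all three programs are semidefinite programs. The programs $\mathsf P_j$ and $\mathsf Q_j$ have size $(mn)^{O(1)}$, and $\mathsf R$ has size $n\,m^{O(1/\gamma^2)}$. The number $s_0$ is polynomial in the input length.

We give the proofs in exact arithmetic. The feasible points exhibited below have at most exponential magnitude, so the ellipsoid method solves each program to exponentially small error in deterministic polynomial time. Since $H\succeq T\succeq\nu I$, such errors only increase the constant $C_1$ in (8). Rounding the weights upward to a fixed precision keeps bit lengths bounded between iterations. Algorithm 2 uses at most $n+1$ eigendecompositions.

## 4. Proof of Theorem 1

Rotate the $g_i$ so that the columns of $A$ are orthogonal, with squared lengths $\sigma_1,\dots,\sigma_p$. Let $g^{(j)}$ denote the first $j$ coordinates of $g$. We first establish the required properties of the sample. We then analyze one update, and finally bound the number of updates.

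### 4.1. Validity of the Envelopes

We use two known facts about the distributions in Setting S, which include the Gaussian.

First, the singular values of a matrix with $s$ independent rows $g_i$ lie within $C(\sqrt p+t)$ of $\sqrt s$ with probability at least $1-2e^{-t^2}$ (Vershynin, 2018, Theorem 4.6.1). Apply this to all rows and, with a union bound, to every set of $\lceil\epsilon n\rceil$ rows. For $0<\epsilon\le1/2$ and $\sqrt p+t\le\sqrt n$, it follows that with probability at least $1-4e^{-t^2}$,
$$
\Big\|\frac1n\sum_i\beta_ig_ig_i^T-I\Big\|\le C\Big(\epsilon\log\frac1\epsilon+\frac{\sqrt p+t}{\sqrt n}\Big)\tag{4}
$$
for all $\beta\in[0,1]^n$ with $\sum_i\beta_i\ge(1-\epsilon)n$.

Second, every such distribution, in any dimension, satisfies
$$
\mathbb E\langle g,u\rangle^4\le_{\rm sos}C\|u\|^4\tag{5}
$$
(Diakonikolas et al., 2025a).

For Setting G we also need a polynomial. Let $\mathrm{He}_l$ be the orthonormal Hermite polynomials, and put
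$$
\psi(t)=\frac{\sum_{l\le r}\mathrm{He}_l(0)\mathrm{He}_l(t)}{\sum_{l\le r}\mathrm{He}_l(0)^2}.
$$
For $l\ge1$ we have $\mathrm{He}_{2l}(0)^2=\binom{2l}{l}4^{-l}\ge1/(2\sqrt l)$, so the denominator is at least $\sqrt{r/8}\ge2/\gamma$. Thus $\psi$ is even, $\psi(0)=1$, and its Gaussian second moment is at most $\gamma/2$. Define $\Psi(g,u)=\|u\|^r\psi(\langle g,u\rangle/\|u\|)$, a form of degree $r$ in $u$.

The polynomial $(\psi(t)^2-1)/t^2$ is bounded below, so $\psi(t)^2+b_0t^2-1\ge0$ for some constant $b_0>0$. As a polynomial in $x=t^2$, this expression has degree $r$ and is nonnegative on $[0,\infty)$. It therefore equals $p_0(x)+xp_1(x)$, where $p_0,p_1$ are sums of squares of degrees at most $r$ and $r-2$. Substituting $x=\langle g,u\rangle^2/\|u\|^2$ and multiplying by $\|u\|^{2r}$ gives
$$
\|u\|^{2r}\le_{\rm sos}\Psi(g,u)^2+b_0\langle g,u\rangle^2\|u\|^{2r-2}.\tag{6}
$$
Set $c_0=1/(4r)$ and $j_0=\min(p,\lfloor n^{c_0}\rfloor)$.

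**Condition 1.** *For a constant $\kappa\in(0,1]$:*

*(I) $\frac1n\sum_ig_ig_i^T\preceq4I$.*

*(II) $\frac1n\sum_i\beta_ig_ig_i^T\succeq\kappa I$ whenever $\beta\in[0,1]^n$ and $\sum_i\beta_i\ge(1-2\lambda-\gamma)n$.*

*(III) For each $j\le p$ there is a set $\mathcal I_j$ of at least $(1-\gamma)n$ indices such that, for all symmetric $j\times j$ matrices $B$,*
$$
\frac1n\sum_{i\in\mathcal I_j}\big(B[g_i^{(j)}]-\operatorname{tr}B\big)^2\le C\Big(\operatorname{Var}B[g^{(j)}]+\frac{j^2}{n}\|B\|_F^2\Big).
$$

*(IV) In Setting G, $\frac1n\sum_i\Psi(g_i^{(j_0)},u)^2\le_{\rm sos}\gamma\|u\|^{2r}$.*

**Lemma 1.** *Let $\xi_1,\dots,\xi_n$ be i.i.d. vectors with $\Omega=\mathbb E\xi\xi^T\preceq I$ and $\operatorname{tr}\Omega\le a$, where $a>0$. With probability at least $1-e^{-\gamma n/6}$, some set $\mathcal I$ of at least $(1-\gamma)n$ indices satisfies $\sum_{i\in\mathcal I}\xi_i\xi_i^T\preceq8\gamma^{-1}(a+n)I$.*

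*Proof.* Put $u_i=8(a+i)/\gamma$. Process the vectors in order, and let $W$ be the sum of $\xi\xi^T$ over those accepted so far. After step $i$ we maintain
$$
W\prec u_iI,\qquad \operatorname{tr}\big(\Omega(u_iI-W)^{-1}\big)\le\gamma/8 .
$$
This holds initially. At step $i$, let $R=(u_iI-W)^{-1}$, and accept $\xi_i$ if
$$
\xi_i^TR\xi_i\le\tfrac12\quad\text{and}\quad \xi_i^TR\Omega R\xi_i\le\tfrac4\gamma\operatorname{tr}(\Omega R^2).
$$
The conditional means of the two left sides are at most $\gamma/8$ and $\operatorname{tr}(\Omega R^2)$. By Markov's inequality, rejection has conditional probability at most $\gamma/2$.

Moving from $u_{i-1}$ to $u_i$ lowers the trace by at least $\frac8\gamma\operatorname{tr}(\Omega R^2)$. By the Sherman–Morrison formula, acceptance preserves $W\prec u_iI$ and raises the trace by at most the same amount. A Chernoff bound on the number of rejections finishes the proof. ∎

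**Lemma 2.** *If $p\le cn$, Condition 1 holds with probability at least $1-Ce^{-n^c}$.*

*Proof.* Part (I) follows from the singular value bound with $t=c\sqrt n$.

In Setting S, choose $\gamma$ so small that (4), with $\epsilon=3\gamma$ and $t=c\sqrt n$, gives (II) with $\kappa=1/2$.

In Setting G, each slab $\{g:|\langle g,u\rangle|\le\gamma/4\}$ with $\|u\|=1$ has probability at most $\gamma/4$. Slabs have VC dimension $O(p)$. Hence, with probability $1-Ce^{-cn}$, each contains at most $\gamma n/2$ sample points. The weights in (II) total at least $\gamma n$, so (II) holds with $\kappa=\gamma^3/32$.

For (III), the case $j=0$ is trivial. Otherwise let $\Omega_j$ be the covariance operator of $g^{(j)}g^{(j)T}$ on symmetric matrices. Its trace is at most $\mathbb E\|g^{(j)}\|^4\le Cj^2$. Apply Lemma 1, with $a=Cn$, to
$$
\xi_i=\big(\Omega_j+\tfrac{j^2}{n}\mathrm{Id}\big)^{-1/2}\big(g_i^{(j)}g_i^{(j)T}-I\big),
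$$
and take a union bound over $j$.

For (IV), write $\Psi(g_i^{(j_0)},u)=\langle\omega_i,u^{\otimes r}\rangle$. Here $\omega_i$ is a polynomial of degree at most $r$ in $g_i^{(j_0)}$, with $\|\omega_i\|\le C(\|g_i^{(j_0)}\|^2+j_0)^{r/2}$. The matrix $W=\frac1n\sum_i\omega_i\omega_i^T-\mathbb E\omega\omega^T$ satisfies
$$
\mathbb E\|W\|_F^2\le Cj_0^{2r}/n\le Cn^{-1/2}.
$$
Since $\|W\|_F^2$ is a nonnegative polynomial of degree at most $4r$ in Gaussians, hypercontractivity bounds its $L^q$ norm by $Cq^{2r}n^{-1/2}$. Thus $\|W\|\le\gamma/2$ with probability $1-Ce^{-n^c}$. The form in (IV) is $W[u^{\otimes r}]$ plus $\|u\|^{2r}$ times the Gaussian second moment of $\psi$. This proves (IV). ∎

From now on we assume Condition 1, and the argument is deterministic. Let $\alpha^*$ be the indicator of $\mathcal Z$, and set $K=8L/\kappa$.

**Lemma 3.** *We have $T\preceq K\Gamma(\alpha)$ for all $\alpha\in\mathcal A$, and $\Gamma(\alpha^*)\preceq KT$.*

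*Proof.* Use $(x+x')(x+x')^T\preceq2xx^T+2x'x'^T$. Any $\alpha\in\mathcal A$ has authentic weight at least $(1-2\lambda-\gamma)n$, so (II) gives $(\kappa/L)S\preceq2\Gamma(\alpha)$. Also $\nu I\preceq\Gamma(\alpha)$, which proves the first claim. By (I), $\Gamma(\alpha^*)\preceq8LS+3\nu I$. ∎

### 4.2. Progress in One Step

Fix $j\le p$ and an envelope $H$. Let $A_j$ consist of the first $j$ columns of $A$. Put $S_j=A_jA_j^T$ and $s_i=A_jg_i^{(j)}$, and let $e_i=y_i-\rho_is_i$ for $i\in\mathcal Z$. Using (I) for the last inequality, we have
$$
S_j\preceq H,\qquad T\preceq S_j+\tau_jI,\qquad \tau_jI\preceq T_j,\qquad \frac1n\sum_{i\in\mathcal Z}e_ie_i^T\preceq K\tau_jI.\tag{7}
$$
We will apply (III) to $A_j^TBA_j$, whose Frobenius norm is at most $\|B\|_H$. Let $J=\mathcal Z\cap\mathcal I_j$, so that $|J|\ge(1-\lambda-\gamma)n$.

Call an update $H\mapsto H'$ *$(j,q)$-contracting* if, for some $\Delta\succeq0$,
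$$
H'\preceq C_1T_j+H^{1/2}\Delta H^{1/2},\qquad \frac1q\sum_{l\le q}\sigma_l(\Delta)\le\frac14.\tag{8}
$$
Here $C_1\ge1$ is a sufficiently large constant.

**Lemma 4.** *In its respective setting, each program is feasible at every envelope $H$. For $j\le p$ and $q\le m$, the update $H'=K\Gamma(\alpha)$ is:*

*(a) $(j,q)$-contracting for $\mathsf P_j$, with $q=\lfloor C_0\lambda j^2/n\rfloor+1$;*

*(b) $(j,q)$-contracting for $\mathsf Q_j$, with $q=\lfloor C_0\lambda(1+j^2/n)\rfloor+1$;*

*(c) $(j_0,1)$-contracting for $\mathsf R$.*

*Proof.* In each case we exhibit a feasible point with $\mu\le C\tau_j$. The computed solution then has $\mu I\preceq CT_j$. Programs with $j>p$ are feasible because they relax those with $j=p$.

**(a)** Let $\alpha$ be the indicator of $J$. Set $X_i=2Ls_is_i^T$ and $E_i=2e_ie_i^T$ on $J$, and set both to zero elsewhere. By (7), $\mu=2K\tau_j$ suffices. Writing $s=A_jg^{(j)}$, (III) gives
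$$
\frac1n\sum_i\langle X_i,B\rangle^2\le C\,\mathbb E(s^TBs)^2+C\frac{j^2}{n}\|B\|_H^2.
$$
Take $\mathcal M(B)$ to be the first term on the right. By (5),
$$
\mathcal M(vv^T)\le_{\rm sos}CS_j[v]^2\le_{\rm sos}CH[v]^2 .
$$
The point is therefore feasible when $b$ is large.

For the computed solution, put $\bar X=\frac1n\sum_{i\in\mathcal O}X_i$. Separating authentic points from outliers gives
$$
\Gamma(\alpha)\preceq KT+\mu I+\bar X.
$$
This is the first part of (8), with $\Delta=KH^{-1/2}\bar XH^{-1/2}$.

Let $u_1,\dots,u_q$ be the leading unit eigenvectors of $\Delta$. Put $v_l=H^{-1/2}u_l$ and $B=\sum_lv_lv_l^T$. Then $H[v_l]=1$ and $\|B\|_H^2=q$. Since $\sqrt{\mathcal M}$ is a seminorm, $\mathcal M(B)\le bq^2$. By Cauchy–Schwarz and $|\mathcal O|\le\lambda n$,
$$
\frac1q\sum_{l\le q}\sigma_l(\Delta)=\frac Kq\langle\bar X,B\rangle\le K\sqrt{b\lambda\Big(1+\frac{j^2}{nq}\Big)}.
$$
This is at most $1/4$ if $C_0=32K^2b$ and $\lambda_0\le1/C_0$. Neither $K$ nor $b$ depends on $\lambda_0$.

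**(b)** Take $\alpha=\alpha^*$. Here $|J|\ge n/2$. Let $M=|J|^{-1}\sum_{i\in J}s_is_i^T$ and $a=K/\kappa$. By (II), $M\succeq\kappa S_j$. Hence $\Gamma(\alpha^*)\preceq aM+K\tau_jI$. For $i\in J$, set
$$
F_i=a(M-s_is_i^T),\qquad E_i=2aL\,e_ie_i^T+K\tau_jI .
$$
For $i\notin J$, set $F_i=0$ and $E_i=\Gamma(\alpha^*)$.

The first constraint holds for large $b$, because $s_is_i^T\preceq2L(y_iy_i^T+e_ie_i^T)$ on $J$. The second holds with $\mu=(2aL+1)K\tau_j$. The $F_i$ sum to zero. The last constraint follows from (III), since centering at the empirical mean minimizes a sum of squares, and $\operatorname{Var}B[g]=2\|B\|_F^2$ for a standard Gaussian $g$.

For the computed solution, sum the first constraint over $\mathcal Z$ and divide by $n$. Since $|\mathcal Z|/n\ge\frac12+\gamma$, the second constraint yields
$$
\gamma\,\Gamma(\alpha)\preceq bKT+\mu I+\bar F,\qquad \bar F=\frac1n\sum_{i\in\mathcal Z}F_i=-\frac1n\sum_{i\in\mathcal O}F_i .
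$$
By Cauchy–Schwarz, $\langle\bar F,B\rangle^2\le\lambda b(1+j^2/n)\|B\|_H^2$ for all symmetric $B$. Equivalently,
$$
\|H^{-1/2}\bar FH^{-1/2}\|_F^2\le\lambda b(1+j^2/n).
$$
Let $\Delta$ be $K/\gamma$ times the positive part of $H^{-1/2}\bar FH^{-1/2}$. The mean of its top $q$ eigenvalues is at most $\|\Delta\|_F/\sqrt q$. This is at most $1/4$ if $C_0=16K^2b/\gamma^2$.

**(c)** Let $j=j_0$ and $u=A_j^Tv$, so that $\|u\|^2=S_j[v]$ and $\langle g_i^{(j)},u\rangle=\langle s_i,v\rangle$. Take $\alpha=\alpha^*$ and $f_l=S_j[v]^{2^l}$. The first two constraints hold if $\mu\ge K\tau_j$.

Set $E_i=f_h$ for $i\in\mathcal O$. For $i\in\mathcal Z$, set
$$
E_i=\Psi(g_i^{(j)},u)^2+2b_0L\langle e_i,v\rangle^2H[v]^{r-1}.
$$
The third constraint, with $b\ge2b_0L$, follows from (6) together with
$$
\langle s_i,v\rangle^2\le_{\rm sos}2L\big(\langle y_i,v\rangle^2+\langle e_i,v\rangle^2\big),\qquad S_j[v]^{r-1}\le_{\rm sos}H[v]^{r-1}.
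$$
By (IV) and (7),
$$
\frac1n\sum_iE_i\le_{\rm sos}(\lambda+\gamma)f_h+2b_0LK\tau_j\|v\|^2H[v]^{r-1}.
$$
Since $\lambda+\gamma\le1/2$, the fourth constraint holds with $\mu=C\tau_j$.

For the computed solution, fix $v$. Substituting $t=f_l(v)$ gives $f_{l+1}(v)\ge f_l(v)^2$, and hence $f_h(v)\ge|f_0(v)|^r$. Summing the third constraint over $\mathcal Z$, as in (b), gives
$$
\gamma f_h(v)\le\big(bKT[v]+\mu\|v\|^2\big)H[v]^{r-1}.
$$
By Young's inequality,
$$
f_0(v)\le C\,T_j[v]^{1/r}H[v]^{1-1/r}\le C'\,T_j[v]+\frac{H[v]}{4K^2}.
$$
The first constraint now gives (8) with $\Delta=I/4$. ∎

### 4.3. Finite Steps for a Good Envelope

A contracting update can increase the largest eigenvalue. We therefore track a product of eigenvalues.

**Lemma 5.** *Let $q\le m$, and suppose each update in $H_0,H_1,\dots,H_{s_0}$ is $(j,q)$-contracting. Then for some $s\ge1$ we have $H_s\preceq2C_1T_j+D$, where $D\succeq0$ has rank at most $q-1$.*

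*Proof.* Put $\tilde H_s=T_j^{-1/2}H_sT_j^{-1/2}$. It suffices to show that $\sigma_q(\tilde H_s)\le2C_1$ for some $s\ge1$. Suppose not, and let $\Phi(M)=\big(\prod_{l\le q}\sigma_l(M)\big)^{1/q}$.

With $W=T_j^{-1/2}H_s^{1/2}$, we have $WW^T=\tilde H_s$ and
$$
\tilde H_{s+1}\preceq C_1I+W\Delta W^T.
$$
Since $\sigma_q(\tilde H_{s+1})>2C_1$, it follows that $\sigma_l(\tilde H_{s+1})\le2\sigma_l(W\Delta W^T)$ for all $l\le q$.

The product of the top $q$ singular values is submultiplicative (Horn's inequality). Also $\Phi(\Delta)\le1/4$ by the AM–GM inequality. Therefore
$$
\Phi(\tilde H_{s+1})\le2\,\Phi(\Delta)\,\Phi(\tilde H_s)\le\tfrac12\Phi(\tilde H_s).
$$
This gives $2C_1<\Phi(\tilde H_{s_0})\le2^{-s_0}\|H_0\|/\nu\le1$, a contradiction. ∎

*Proof of Theorem 1.* By Lemmas 3 and 4, every program encountered is feasible and every recorded $H$ is an envelope. Thus $\Gamma(\alpha^*)\preceq KT\preceq KH$, and step 2 is feasible. Its solution lies in $\mathcal A$, so $T\preceq K\hat\Gamma$.

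The upper bound is trivial if $k_j\ge m$. Otherwise, for $j\le p$, it follows from $\hat\Gamma\preceq KH_s$ and Lemmas 4 and 5. In Setting G with $j\le j_0$, use program $\mathsf R$ and $T_{j_0}\preceq T_j$. For $j>p$, the statement is the same as for $j=p$. Finally, (1) follows from Weyl's inequality and $\sigma_{j+1}(T_j)\le2\tau_j$. ∎

## 5. Bounds on the Solution Performance

The next lemma turns an envelope into a bound on the lost variance.

**Lemma 6.** *Let $H\succeq T$ have eigenpairs $(w_l,\theta_l)$ in decreasing order, with $\theta_l=0$ for $l>m$. Put $\Lambda=\sum_{l\le d}(1-T[w_l]/\theta_l)$. For every $k\ge0$,*
$$
\sum_{l\le d}\big(\sigma_l-S[w_l]\big)\le\Lambda\,\theta_{d+k+1}+\sum_{l=d+1}^{d+k}\theta_l .
$$

*Proof.* Let $R=H^{-1/2}TH^{-1/2}$, so that $0\preceq R\preceq I$ and $R[w_l]=T[w_l]/\theta_l$. Put $\theta=\theta_{d+k+1}$. The matrix $T$ has the same eigenvalues as
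$$
R^{1/2}HR^{1/2}\preceq\theta I+R^{1/2}(H-\theta I)_+R^{1/2}.
$$
Consequently,
$$
\sum_{l\le d}\sigma_l(T)\le d\theta+\sum_{l\le\min(m,d+k)}(\theta_l-\theta)R[w_l]\le\sum_{l\le d}T[w_l]+\Lambda\theta+\sum_{l=d+1}^{d+k}\theta_l .
$$
Subtract $d\nu$ from both sides. ∎

*Proof of Theorem 2.* Let $k=k_d$. Both claims are trivial if $k>d$, so assume $k\le d$.

Consider any envelope whose eigenvalues obey (1). Then $\theta_{d+k+1}\le C\tau_d$. For $d<l\le d+k$, apply (1) with $j=l-k-1$. Since $k_j\le k$, this gives $\theta_l\le C(\sigma_{l-k}+\nu)$. The numbers $\sigma_{l-k}$ are the smallest $k$ of $\sigma_1,\dots,\sigma_d$. Lemma 6 therefore yields
$$
\sum_{l\le d}\big(\sigma_l-S[w_l]\big)\le C(\Lambda+k)\tau_d+C\frac kd\sum_{l\le d}\sigma_l.\tag{9}
$$
Taking $H=K\hat\Gamma$ and using $\Lambda\le d$ proves (2).

For (3), apply (4) with $\epsilon=3\lambda$ and $t=\sqrt m$. Its right side is at most $\delta$, and $\delta\le1/2$ when $\lambda_0$ and $c$ are small. By subtraction, $\frac1n\sum_{i\in U}g_ig_i^T\preceq2\delta I$ for every set $U$ of $\lambda n$ indices.

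We claim that each step of Algorithm 2 removes at least as much outlier weight as authentic weight. The initial authentic weight is at least $(1-2\lambda)n$. If the claim has held so far, the current authentic weight is at least $(1-3\lambda)n$, so $\Gamma(\alpha)\succeq(1-\delta)T$.

Let $B=\sum_{l\le d}w_lw_l^T/\theta_l$, using the eigenpairs of $\Gamma(\alpha)$. Then $\langle B,\Gamma(\alpha)\rangle=d$, and so $\langle B,S\rangle\le2d$. Authentic points thus contribute at most $4\delta d$ to $\frac1n\sum_{i\in U}\alpha_iv_i$. If the algorithm continues, outliers contribute more than this. Point $i\in U$ loses weight $\eta\alpha_iv_i$, which proves the claim.

Each step sets a positive weight to zero, so there are at most $n$ steps. At termination, the choice of $U$ gives $\frac1n\sum_{i\in\mathcal O}\alpha_iv_i\le8\delta d$. Hence
$$
d=\langle B,\Gamma(\alpha)\rangle\le(1+\delta)\langle B,T\rangle+8\delta d .
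$$
For the envelope $H=\Gamma(\alpha)/(1-\delta)$, this implies $\Lambda=d-(1-\delta)\langle B,T\rangle\le10\delta d$. The weights have only decreased, so (1) still holds. Also $k\le C_0\lambda d\le C\delta d$. Now (9) proves (3). ∎

*Proof of Theorem 3.* By spherical symmetry, we can write $x_i=\rho_ig_i$, where $g_i$ has the direction of $x_i$ and an independent $\chi_d$-distributed length. (If $x_i=0$, choose the direction uniformly.) The $g_i$ are i.i.d. standard Gaussian. Assign further independent $g_i$ to the outliers.

Both $\rho_i^2$ and its reciprocal are bounded in probability along the sequence. Choose $\gamma$ so that eventually $\lambda\le\frac12-2\gamma$, and choose $L$ so that $\Pr(\rho_i^2\notin[1/L,L])\le\gamma/2$. With probability tending to one, at most $\gamma n$ scales fall outside this interval. Count those points as outliers.

With probability at least $1-e^{-n/2}$, the Gaussian noise matrix has norm at most $2\sqrt n+\sqrt m$. Thus Setting G holds with outlier fraction $\frac12-\gamma$, $p=d$ and $\nu=9\max(1,m/n)$. Apply (2), using $\sigma_{d+1}=0$ and $k_d/d\le C_0(n^{-c_0}+d/n)$. ∎

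*Proof of Corollary 1.* The assumption $k_d=0$ implies $\lambda d^2/n\le C$. Since $p\le n$, there is an integer constant $b_1$ with $k_{d+a}\le(b_1-1)a$ for all integers $a\ge0$. By (1), $\sigma_{d+1+b_1a}(\hat\Gamma)\le C\tau_{d+a}$. Hence, for $1\le l\le m-d$,
$$
\sigma_l(QTQ)\le K\sigma_{d+l}(\hat\Gamma)\le C\sigma_{d+\lceil l/b_1\rceil}(T)\le C\sigma_{\lceil l/b_1\rceil}(Q'TQ').
$$
The last step is Cauchy interlacing. Split the eigenvalues of $QTQ$ into $b_1$ groups according to $l$ modulo $b_1$. Each group has norm at most $C\,N(Q'TQ')$, and the triangle inequality gives the first claim.

If $S$ has rank $d$ and $\Pi$ projects onto its range, then $\sigma_d\|Q\Pi Q\|\le\|QTQ\|\le C\nu$. This is the second claim. ∎

## 6. Conclusions

A constant fraction of outliers need not cost a constant fraction of the signal. With a linear number of samples, deterministic polynomial-time PCA is consistent in the model of Feng, Xu and Yan for every sublinear rank and every outlier fraction below one half.

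The result concerns tractability. The algorithm is much slower than filtering methods, its constants are large, it needs an upper bound on the noise level, and we have not tested it numerically. We do not know whether $j^2/n$ exceptional directions are unavoidable for efficient algorithms when $j\gg\sqrt n$. In particular, consistency at rank proportional to $n$ is not settled here.
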